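\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,bm,etoolbox}
\AtEndEnvironment{proof}{\phantom{}\qed}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\zero}{\bm{0}}

\begin{document}

\title{Ellipsoid Separation by Arithmetic and Square Roots Needs Data-Dependent Time for Three Ellipsoids but Not for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{When Ellipsoid Separation Needs Data-Dependent Time}
\institute{}
\maketitle

\begin{abstract}
FISTA is known to separate two collections of ellipsoids in $\mO(\delta_{\mA}^{-1})$ iterations, where $\delta_{\mA}$ is the gap between their convex hulls. We study when the dependence on $\delta_{\mA}$ can be removed altogether by an algorithm that computes exactly with real numbers at unit cost. We show that two disjoint ellipsoids in $\R^d$ can be separated with $\mO(d^3)$ arithmetic operations and comparisons, without extracting any root. In contrast, three nearly circular ellipses in the plane require $\Omega(\log\log\delta_{\mA}^{-1})$ operations in the worst case, even if square roots are allowed. This order is exact for every fixed number $n\ge3$ of ellipsoids and every fixed dimension $d\ge2$. For such $n$ and $d$, the dependence on $\delta_{\mA}$ disappears once univariate equations of high enough degree can be solved at unit cost. We show that the least such degree is $(2d/\mu)^{\Theta(\mu)}$, where $\mu=\min\{n,d\}$.
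\end{abstract}

\section{Introduction}
In the ellipsoid separation problem (ESP), $n$ ellipsoids in $\R^d$ are divided into two collections, and a hyperplane passing strictly between the collections is wanted. Jiang, Moursi and Vavasis \cite{JMV} showed that such a hyperplane can be read off from the infimal displacement vector (IDV) of the primal-dual hybrid gradient algorithm. Hough and Vavasis \cite{HV} approximated the IDV by FISTA and obtained a separator after $\mO(\sqrt n/\delta_{\mA})$ iterations, where $\delta_{\mA}$ is the distance between the two convex hulls. Their running time is data-dependent: it is unbounded even for fixed $n$ and $d$. It is not obvious that this is necessary. By Tarski's theorem, the existence of a separator can be \emph{decided} in a number of arithmetic operations depending only on $n$ and $d$. Moreover, the separators form an open set, so the answer never has to be irrational.

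For two ellipsoids, Perram and Wertheim \cite{PW} reduce disjointness to the maximization of a rational function of one variable. In $\R^3$, Wang, Wang and Kim \cite{WWK} characterize it by the signs of the roots of a characteristic polynomial, and these signs can be found without computing the roots \cite{CDFG}. The methods we know for producing the hyperplane, such as \cite{WCCKW}, compute roots or iterate. As for lower bounds, Renegar \cite{Ren87} proved that approximating polynomial zeros to accuracy $\eps$ takes $\Theta(\log\log\eps^{-1})$ arithmetic operations, and Hochbaum \cite{Hoch} applied this to nonlinear allocation problems. Galois theory and algebraic degree have been used to show that certain exact solutions have no simple formula \cite{Bajaj,BDEG,NR}. These lower bounds concern prescribed algebraic numbers, whereas the ESP accepts any point of an open cone.

In this paper, we show that the need for data-dependent time begins at three ellipsoids. For two ellipsoids in any dimension, we give three rational formulas, at least one of which yields a separator (Theorem~\ref{thm:two}). For three ellipses, we show that finding a separator is as hard as approximately trisecting an angle. Consequently, with arithmetic and square roots, the worst-case cost is $\Theta(\log\log\delta_{\mA}^{-1})$ for all fixed $n\ge3$ and $d\ge2$ (Theorem~\ref{thm:three}). We then extend the lower bound to algorithms that solve equations of higher degree at unit cost (Theorem~\ref{thm:many}), and we use the IDV to show that the degree reached is optimal up to a constant factor in the exponent (Corollary~\ref{cor:degree}). Thus, in this sense, finding an arbitrary separator of three or more ellipsoids is as hard as computing the IDV itself. The implied constants in our $\log\log$ bounds may depend on $n$ and $d$, and we make no claim about dimension-free iteration counts.

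\section{Ellipsoid separation by computation trees}\label{sec:model}
We use the notation of \cite{HV}. An instance consists of $n=j+l$ ellipsoids
\[
\begin{aligned}
C_i&=\{\bc_i+A_i\bu:\|\bu\|\le1\},&&i=1,\ldots,j,\\
D_i&=\{\bd_i+B_i\bu:\|\bu\|\le1\},&&i=1,\ldots,l,
\end{aligned}
\]
with $j,l\ge1$ and nonsingular $A_i,B_i\in\R^{d\times d}$, normalized so that
\begin{equation}\label{ass}\tag{A}
\text{the largest of the norms }\|\bc_i\|,\ \|A_i\|,\ \|\bd_i\|,\ \|B_i\|\text{ equals }1.
\end{equation}
A \emph{separator} is a pair $(\bw,h)\in\R^d\times\R$ with $\bw^T\bz<h$ on every $C_i$ and $\bw^T\bz>h$ on every $D_i$. Equivalently,
\begin{equation}\label{eq:sep}
\bc_i^T\bw+\|A_i^T\bw\|<h<\bd_{i'}^T\bw-\|B_{i'}^T\bw\|\qquad\text{for all }i,i'.
\end{equation}
After squaring, \eqref{eq:sep} can be tested by arithmetic and comparisons.

Our model is a real version of the bounded-degree root computation trees of \cite{BDEG}. For an integer $\rho\ge1$, a \emph{$\rho$-tree} is a finite computation tree with real inputs in which each internal node does one of the following:
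\begin{itemize}
\item introduces an arbitrary real constant;
\item adds, subtracts, multiplies or divides two earlier values;
\item branches three ways on the sign of an earlier value;
\item returns a specified real root (the smallest, the second smallest, and so on) of a monic polynomial of degree at most $\rho$ whose coefficients are earlier values.
\end{itemize}
A leaf outputs some of the earlier values. Every operation must be defined for the admissible inputs that reach it. Thus $1$-trees use rational operations only, and $2$-trees may also take square roots. Any fixed number of the FISTA iterations in \cite{HV} can be carried out by a $(d+2)$-tree: the step size is the reciprocal of an eigenvalue of a matrix of order $d+2$, and the rest needs only square roots.

Let $T_\rho(j,l,d,\delta)$ be the least depth of a $\rho$-tree that outputs a separator for every instance with $\delta_{\mA}\ge\delta$. The tree and its constants may depend on $\delta$. Let $\rho^*(n,d)$ be the least $\rho$ such that, for each split $n=j+l$, a single $\rho$-tree outputs a separator for every instance with $\delta_{\mA}>0$. This is the root degree needed for data-independent time.

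A lower bound on $T_\rho$ for $(j,l,d)$ carries over, up to an additive constant, to $(l,j,d)$ and to all larger triples. Indeed, we may exchange the collections and repeat ellipsoids. We may also append zeros to the centers and an identity block to the matrices. This preserves $\delta_{\mA}$, and a separator of the new instance restricts to one of the old.

The upper bound that we will match follows from work of Renegar.

\begin{proposition}\label{prop:upper}
For fixed $j,l,d$, we have $T_1(j,l,d,\delta)=\mO(\log\log\delta^{-1})$ as $\delta\to0$.
\end{proposition}
\begin{proof}
We use the following result of \cite{Ren92}. Given a system of real polynomial equations and inequalities of fixed size and degree, and $0<\eps<r$, one can compute with $\mO(\log\log(3+r/\eps))$ arithmetic operations and comparisons a list of bounded length that contains a point within distance $\eps$ of each connected component of the set of solutions of norm at most $r$.

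Apply this with $r=3$ and $\eps=\delta/6$ to the pairs $(\bw,h)$ that have $\|\bw\|=1$ and satisfy \eqref{eq:sep} with slack at least $\delta/2$ on both sides. Such pairs exist. By \eqref{ass}, every point $\bz$ of an ellipsoid has $\|\bz\|\le2$. Hence these pairs have norm less than $3$, and moving a pair by $\eps$ changes $\bw^T\bz-h$ by at most $\sqrt5\eps<\delta/2$. The list therefore contains a separator, which we find by testing \eqref{eq:sep}.
\end{proof}

\section{A rational separator for two ellipsoids}\label{sec:two}
Let $j=l=1$, and set $P:=A_1A_1^T$, $Q:=B_1B_1^T$ and $\bg:=\bd_1-\bc_1$. For a vector $\bw$, write
\begin{equation}\label{eq:Gpq}
G:=\bg^T\bw,\qquad p:=\bw^TP\bw,\qquad q:=\bw^TQ\bw.
\end{equation}
By \eqref{eq:sep}, $\bw$ is the normal of a separator exactly when $G>\sqrt p+\sqrt q$. Define
\[
F(\lambda):=\bg^T(P+\lambda Q)^{-1}\bg-1-\frac1\lambda .
\]
The following lemma is a form of the criterion in \cite{PW}.

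\begin{lemma}\label{lem:PW}
The two ellipsoids are disjoint if and only if $F(\lambda)>0$ for some $\lambda>0$. For any such $\lambda$, a separator is
\[
\bw=(P+\lambda Q)^{-1}\bg,\qquad h=\bc_1^T\bw+\frac{G^2+p-q}{2G}.
\]
\end{lemma}
\begin{proof}
For $\lambda>0$ we have $(\sqrt p+\sqrt q)^2\le(1+1/\lambda)(p+\lambda q)$, with equality at $\lambda=\sqrt{p/q}$. If $\bw$ is the normal of a separator, then for this $\lambda$ the Cauchy--Schwarz inequality gives
\[
(1+1/\lambda)(p+\lambda q)<G^2\le\bg^T(P+\lambda Q)^{-1}\bg\,(p+\lambda q),
\]
so $F(\lambda)>0$. Conversely, if $F(\lambda)>0$, the stated $\bw$ has $G=p+\lambda q>1+1/\lambda$, and hence $G>\sqrt p+\sqrt q$. The two slacks in \eqref{eq:sep} are
\[
\frac{(G-\sqrt p)^2-q}{2G}\qquad\text{and}\qquad\frac{(G-\sqrt q)^2-p}{2G},
\]
and both are positive.
\end{proof}

The interval of good values of $\lambda$ can be arbitrarily short, and its endpoints are in general irrational. Our strategy is to attach a weight to every zero of $F$ and to form symmetric functions of the weighted zeros, since these are rational in the data. The next lemma gives the sign pattern of the weights.

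\begin{lemma}\label{lem:weights}
Suppose the two ellipsoids are disjoint. The zeros $r_1,\ldots,r_{m+1}$ of $F$ are real and simple, and $1\le m\le d$. They can be numbered so that $0<r_1<r_2$, all other zeros are negative, and $F>0$ on $(r_1,r_2)$. Define
\[
r_0:=-1,\quad x_0:=1,\quad x_i:=-\frac1{r_i^2F'(r_i)}\ \ (i\ge1),\quad y_i:=-r_ix_i\ \ (i\ge0).
\]
Then $\sum_{i\ge0}x_i=\sum_{i\ge0}y_i=0$. Moreover, $x_1<0$ and $y_2<0$, while all other $x_i$ and $y_i$ are positive.
\end{lemma}
\begin{proof}
Diagonalize $P$ and $Q$ simultaneously. Since $\bg\ne\zero$, we obtain
\[
F(\lambda)=\sum_{i=1}^m\frac{\gamma_i}{\lambda+a_i}-1-\frac1\lambda
\]
with $1\le m\le d$, $\gamma_i>0$ and distinct $a_i>0$. As $F$ has $m+1$ simple poles and $F(\infty)=-1$, it has $m+1$ zeros, counted with multiplicity. Between consecutive negative poles, $F$ passes from $+\infty$ to $-\infty$, which gives $m-1$ zeros. On $(0,\infty)$ it is negative near both ends and positive somewhere by Lemma~\ref{lem:PW}, which gives two more. So all zeros are real and simple, $F'(r_1)>0$, and $F'<0$ at every other zero. The signs follow.

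The function $-1/(\lambda^2F(\lambda))$ has residue $x_i$ at $r_i$ for $i\ge1$, has residue $1$ at $0$, and is $\mO(\lambda^{-2})$ at infinity. Hence $1+\sum_{i\ge1}x_i=0$. The function $-1/(\lambda F(\lambda))$ has residues $r_ix_i$, has no pole at $0$, and is asymptotic to $1/\lambda$ at infinity. Hence $\sum_{i\ge1}r_ix_i=1=y_0$.
\end{proof}

With all sums taken over $i\ge0$, consider the three candidates
\begin{equation}\label{eq:cand}
\lambda_1:=-\frac{\sum x_iy_i}{\sum x_i^2},\qquad
\lambda_2:=-\frac{\sum y_i^2}{\sum x_iy_i},\qquad
\lambda_3:=\frac{\sum y_i^3\,\sum x_i^2}{\sum y_i^2\,\sum x_i^3}.
\end{equation}

\begin{lemma}\label{lem:cand}
Suppose the two ellipsoids are disjoint. At least one of $\lambda_1,\lambda_2,\lambda_3$ is defined and lies in $(r_1,r_2)$.
\end{lemma}
\begin{proof}
Suppose first that $x_2>|x_1|/2$. The positive $x_i$ sum to $|x_1|$, so $x_2>x_i$ for all $i\ne2$. The number $\lambda_1=\sum x_i^2r_i/\sum x_i^2$ is an average of the $r_i$ with positive weights, so $\lambda_1<r_2$. Lemma~\ref{lem:weights} gives $\sum x_i(r_i-r_1)=0$, and therefore
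\[
\sum_i x_i^2(r_i-r_1)=\sum_{i\ne1,2}x_i(x_2-x_i)(r_1-r_i)>0.
\]
The last sum is nonempty because it includes $i=0$. Thus $\lambda_1>r_1$.

Suppose next that $y_1>|y_2|/2$. Exchange $x$ with $y$, each $r_i$ with $1/r_i$, and the index $1$ with $2$. The same argument shows that $-\sum x_iy_i/\sum y_i^2$ lies in $(1/r_2,1/r_1)$, so $\lambda_2\in(r_1,r_2)$.

In the remaining case, $x_2\le|x_1|/2$ and $y_1\le|y_2|/2$. Put
\[
X:=-\frac{\sum x_i^3}{\sum x_i^2},\qquad Y:=-\frac{\sum y_i^3}{\sum y_i^2}.
\]
We claim that $x_2\le X<|x_1|$. By homogeneity we may take $x_1=-1$ and $x_2=\beta\le1/2$. The other $x_i$ are positive with sum $1-\beta$, so
\begin{align*}
1&>-\textstyle\sum x_i^3\ge1-\beta^3-(1-\beta)^3=3\beta(1-\beta),\\
1&<\textstyle\sum x_i^2\le1+\beta^2+(1-\beta)^2\le3(1-\beta),
\end{align*}
where the final inequality is $(2\beta-1)(\beta+1)\le0$. The claim follows, and in the same way $y_1\le Y<|y_2|$. Consequently,
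\[
r_1=\frac{y_1}{|x_1|}<\frac YX=\lambda_3<\frac{|y_2|}{x_2}=r_2.
\]
\end{proof}

It remains to evaluate \eqref{eq:cand} without finding the zeros.

\begin{theorem}\label{thm:two}
A separator of any two disjoint ellipsoids in $\R^d$ can be computed with $\mO(d^3)$ arithmetic operations and comparisons, whatever the distance between them.
\end{theorem}
\begin{proof}
By the matrix determinant lemma,
\[
F(\lambda)=-\frac{\det\big(\lambda I+Q^{-1}(P-\bg\bg^T)\big)}{\det(\lambda I+Q^{-1}P)}-\frac1\lambda .
\]
The two characteristic polynomials cost $\mO(d^3)$ operations, using Gaussian elimination to reach Hessenberg form. Euclid's algorithm then gives $F=\pi/\chi$ in lowest terms, with $\pi$ monic. Let $Z$ be the companion matrix of $\pi$, and set
\[
U:=-\chi(Z)\big(Z^2\pi'(Z)\big)^{-1},\qquad V:=-ZU.
\]
The inverse exists because the zeros of $\pi$ are simple and nonzero. Multiplying a matrix by $Z$ costs $\mO(d^2)$, so Horner's rule yields $U$ and $V$ in $\mO(d^3)$ operations. On an eigenvector of $Z$ for $r_i$, the matrices $U$ and $V$ act as $x_i$ and $y_i$. Hence every sum in \eqref{eq:cand} has the form
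\[
\sum_{i\ge0}x_i^ay_i^b=1+\operatorname{tr}(U^aV^b),\qquad a+b\le3.
\]
We test each defined candidate for $\lambda>0$ and $F(\lambda)>0$. One of them passes by Lemma~\ref{lem:cand}, and Lemma~\ref{lem:PW} turns it into a separator.
\end{proof}

\section{A lower bound for inverting rational functions}\label{sec:invert}
Our hard instances will depend on a real parameter $\tau$, and each of their separators will approximate a solution of $R(x)=\tau$ for a fixed rational function $R$. We therefore need a bound like that of \cite{Ren87} for trees that may extract roots and whose constants may be tuned to the accuracy. We first describe the output of a tree as a function on a Riemann surface; see \cite[Section~8]{Forster} for the surface of an algebraic function. Poles are counted with multiplicity.

\begin{lemma}\label{lem:tower}
Let a $\rho$-tree of depth $t$ with one input and one output be defined on a bounded interval $J$ of positive length. Then there are
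\begin{itemize}
\item compact connected Riemann surfaces $X_t\to\cdots\to X_0=\CC\cup\{\infty\}$, where each map is a branched covering of degree at most $\rho$ and the composite has degree $N\le\rho^t$;
\item a meromorphic function $y$ on $X_t$ with at most $2^tN$ poles;
\item a set $S\subseteq J$ of outer measure at least $(3\rho)^{-t}|J|$,
\end{itemize}
such that for every $\tau\in S$ the output equals $y(p_\tau)$ at some point $p_\tau\in X_t$ above $\tau$.
\end{lemma}
\begin{proof}
We descend the tree. After $i$ nodes we have a surface $X_i$ of degree $N_i$ over $X_0$, a set $S_i$ of inputs that follow the same path, and a point $p_\tau\in X_i$ above each $\tau\in S_i$. Each value computed so far is the value at $p_\tau$ of a meromorphic function on $X_i$ that does not depend on $\tau$. The pole divisors of these functions are all bounded by one effective divisor $E_i$ of degree at most $2^iN_i$. Initially $S_0=J$, the only function is the identity, and $E_0$ is the point $\infty$.

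At a branch, keep a part of $S_i$ with at least a third of its outer measure. For a constant, sum, difference or product, take $E_{i+1}=2E_i$. For a quotient $f/g$, the function $g$ is not identically zero, so it has at most $\deg E_i$ zeros; add them to $E_i$. In these cases $X_{i+1}=X_i$.

At a root node, factor the polynomial into at most $\rho$ monic irreducible factors over the field of meromorphic functions on $X_i$. Discard the finitely many $\tau$ for which $p_\tau$ is a pole of a coefficient of a factor or a zero of the discriminant of a factor. On a part of $S_i$ with at least $1/\rho$ of its outer measure, the returned number is a root of one and the same factor. Let $X_{i+1}$ be the surface of that factor. It carries a meromorphic root, which takes the returned value at some point above $p_\tau$; this point is the new $p_\tau$. A root of a monic polynomial has modulus at most one plus the largest modulus of a coefficient. So the pullback of $E_i$ can serve as $E_{i+1}$.

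If a leaf is reached early, complete the tower with identity maps.
\end{proof}

The \emph{monodromy group} of a rational function $R$ of degree $M$ consists of the permutations of the $M$ solutions of $R(x)=\tau$ that arise when $\tau$ travels around loops. It is always transitive. In the next proof we find a loop that restores the output of the tree but changes the solution it approximates. The error must become large along this loop, and the classical length--area method \cite{Hayman} limits how fast it can do so.

\begin{theorem}\label{thm:invert}
Let $R$ be a rational function of odd degree $M\ge3$ whose monodromy group contains the alternating group $\mathfrak A_M$. Let $J$ be a bounded interval of positive length, and let $\rho<M$. Suppose that a $\rho$-tree of depth $t$ outputs, for every $\tau\in J$, a number within $\eps$ of a solution of $R(x)=\tau$. Then, as $\eps\to0$,
\[
t\ge\frac{\log\log\eps^{-1}-\mO(1)}{\log(6\rho^4)},
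\]
where the implied constant depends only on $R$ and $J$.
\end{theorem}
\begin{proof}
Let $\Sigma\subset\CC$ consist of the finite critical values of $R$, together with $R(\infty)$ if it is finite. Choose an interior point $\tau_0\notin\Sigma$ of $J$. Choose finitely many polygonal loops at $\tau_0$ that generate the fundamental group of $\CC\setminus\Sigma$ and have no horizontal edge. Shrink $J$ around $\tau_0$ so that, for all $\tau\in J$, the loops translated by $\tau-\tau_0$ avoid $\Sigma$ and the solutions of $R(x)=\tau$ are at least $2\kappa>0$ apart. These choices do not depend on the tree. Assume $\eps<\kappa$ and put $L:=\log(\kappa/\eps)$.

Apply Lemma~\ref{lem:tower}. Let $\Sigma'$ consist of $\Sigma$, the branch values of $X_t\to X_0$, and the images of the poles of $y$. No edge is horizontal, so the translated loops meet $\Sigma'$ for only finitely many $\tau$. Remove these from $S$.

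\emph{A short loop.} Fix $\tau\in S$ and a solution $\xi$ of $R(x)=\tau$ with $|y(p_\tau)-\xi|\le\eps$. The free group $\Gamma$ on the translated loops acts by path lifting on the fiber of each $X_i$ over $\tau$. It also acts on the solutions of $R(x)=\tau$, and its image in this action is the monodromy group. Let $\Gamma_i$ be the stabilizer of the image of $p_\tau$ in $X_i$. Then $\Gamma_0=\Gamma$, and $\Gamma_{i+1}$ has index at most $\rho$ in $\Gamma_i$.

The group $\mathfrak A_M$ has no proper subgroup of index less than $M$. This is clear for $M=3$, and for $M\ge5$ it follows from simplicity and $M!/2>(M-1)!$. By induction, the image of each $\Gamma_i$ in the monodromy group contains $\mathfrak A_M$. In particular, $\Gamma_t$ does not fix $\xi$. Since $\Gamma_t$ has index at most $N$ in $\Gamma$, its cosets have representatives of length less than $N$. By Schreier's lemma, $\Gamma_t$ is generated by words of length less than $2N$. One of these words fixes $p_\tau$ and moves $\xi$.

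\emph{Length.} Near a point $z\in\CC\setminus\Sigma'$, consider the $NM$ holomorphic functions $e$ obtained by subtracting a branch of $R^{-1}$ from a branch of $y$. Define $\psi(z)\ge0$ by
\[
\psi(z)^2:=\sum_{e:\ \eps<|e(z)|<\kappa}\left|\frac{e'(z)}{e(z)}\right|^2.
\]
Continue the function $e$ that corresponds to $(p_\tau,\xi)$ along the word just found. Its modulus starts at most at $\eps$ and ends at least at $2\kappa-\eps>\kappa$. Hence the integral of $\psi\,|dz|$ along the word is at least $L$. Write $\int_\tau$ for the sum of the integrals over all edges of the translated loops, and $\ell$ for the total length of these edges. We have shown that $L\le2N\int_\tau\psi\,|dz|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:length}
L^2\le4N^2\ell\int_\tau\psi^2\,|dz|\qquad\text{for all }\tau\in S.
\end{equation}

\emph{Area.} The functions $e$ are the branches of $y-x$ on the normalized fiber product of $X_t\to X_0$ and $R$. This compact surface has degree $M$ over $X_t$ and degree $N$ over the $x$-sphere. So $y-x$ has at most $2^tNM+N$ poles on it. Apart from components on which it is constant, which contribute nothing to $\psi$, it takes each value at most that often. Changing variables to $\zeta=e(z)$ gives
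\begin{equation}\label{eq:area}
\iint_{\CC}\psi^2\le2^tN(M+1)\iint_{\eps<|\zeta|<\kappa}|\zeta|^{-2}=2\pi\,2^tN(M+1)L.
\end{equation}

As $\tau$ varies, an edge that makes an angle $\alpha$ with the real axis sweeps out a parallelogram injectively, with area element $|\sin\alpha|\,|dz|\,d\tau$. The right side of \eqref{eq:length} is a measurable function of $\tau$, so we may integrate it over $J$ and apply \eqref{eq:area}. We obtain
\[
(3\rho)^{-t}|J|\,L^2\le C\,2^tN^3L,
\]
where $C$ depends only on $M$ and the loops. Since $N\le\rho^t$, it follows that $L\le(C/|J|)(6\rho^4)^t$. Taking logarithms completes the proof.
\end{proof}

\section{A data-dependent lower bound for three ellipses}\label{sec:three}
Each side line of an equilateral triangle touches all three excircles and weakly separates one of them from the other two. We rotate the triangle by an angle $\theta$ and deform the circles so that they remain tangent to the three lines. The resulting ellipses depend only on $3\theta$, but a separating line reveals $\theta$.

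Identify $\R^2$ with $\CC$, with inner product $\langle a,w\rangle=\operatorname{Re}(\bar aw)$, and let $\omega:=e^{2\pi\mathrm i/3}$. For $c\in\{1,\omega,\omega^2\}$, define the real quadratic form
\[
P_c(w):=\tfrac9{16}|w|^2+\tfrac12\operatorname{Re}\big(c\,(1-e^{-3\mathrm i\theta})\,w^2\big).
\]
For small $\theta$, let $E_c$ be the ellipse with support function $\langle c,w\rangle+\sqrt{P_c(w)}$. At $\theta=0$ it is the disc of radius $3/4$ centered at $c$. Let $C_1$, $C_2$ and $D_1$ be obtained by shrinking $E_\omega$, $E_{\omega^2}$ and $E_1$ about their centers by the factor $1-\delta$.

\begin{lemma}\label{lem:excircles}
There is $\theta_0>0$ such that the following holds for $|\theta|\le\theta_0$ and $0<\delta<1$. The instance $(C_1,C_2;D_1)$ satisfies \eqref{ass} and $\delta_{\mA}\ge\delta$, and every separator $(w,h)$ satisfies
\[
|\langle w,\mathrm i e^{\mathrm i\theta}\rangle|<4\delta|w|.
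\]
\end{lemma}
\begin{proof}
Put $u:=e^{\mathrm i\theta}$. Since $\bar c^2=c$, we have $\langle c,u\rangle^2=\frac12+\frac12\operatorname{Re}(cu^2)$. Also $e^{-3\mathrm i\theta}u^2=\bar u$. Therefore
\[
P_c(u)=\tfrac1{16}+\langle c,u\rangle^2-\tfrac12\langle c,u\rangle=\big(\langle c,u\rangle-\tfrac14\big)^2.
\]
So the line $\langle u,z\rangle=1/4$ touches each $E_c$, say at $z_c$. At $\theta=0$, the points of tangency are $z_1=1/4$ and $z_\omega,z_{\omega^2}=1/4\pm\mathrm i\sqrt3/2$. By continuity, for small $\theta$ all semi-axes lie in $[1/2,1]$, the line has $E_1$ on one side and the other two ellipses on the other, and
\[
z_\omega-z_1=a\,\mathrm iu,\qquad z_{\omega^2}-z_1=-a'\,\mathrm iu,\qquad a,a'\ge\tfrac12.
\]
The centers have norm $1$, so \eqref{ass} holds. Each shrunken ellipse is at distance $\delta\sqrt{P_c(u)}\ge\delta/2$ from the line, so $\delta_{\mA}\ge\delta$. Each also contains a point within $\delta$ of its $z_c$. A separator therefore satisfies $\langle w,z_c-z_1\rangle<2\delta|w|$ for $c=\omega$ and $c=\omega^2$, which gives the last claim.
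\end{proof}

\begin{theorem}\label{thm:three}
Fix $j,l\ge1$ with $j+l\ge3$, and fix $d\ge2$. For $\rho\in\{1,2\}$,
\[
T_\rho(j,l,d,\delta)=\Theta(\log\log\delta^{-1})\qquad\text{as }\delta\to0.
\]
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound it suffices to take $\rho=2$ and $(j,l,d)=(2,1,2)$. Let $\tau=\tan3\theta$ range over a small interval about $0$. Since $e^{3\mathrm i\theta}=(1+\mathrm i\tau)/\sqrt{1+\tau^2}$, a $2$-tree of constant depth computes the instance of Lemma~\ref{lem:excircles} from $\tau$, with the matrices obtained by Cholesky factorization. Follow it by a tree that finds a separator, and output $\operatorname{Im}w/\operatorname{Re}w$. For small $\delta$, Lemma~\ref{lem:excircles} shows that this quotient is defined and equals $\tan\theta+\mO(\delta)$.

The number $\tan\theta$ solves $R(x)=\tau$ for $R(x)=(3x-x^3)/(1-3x^2)$. This function has degree $3$, and every transitive group on three points contains $\mathfrak A_3$. Theorem~\ref{thm:invert} now gives the result.
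\end{proof}

The interval of angles may be as short as we like. So the lower bound holds in every neighborhood of one configuration of three equal discs, and it is not caused by ill-conditioned ellipsoids.

\section{Improved lower bound}\label{sec:many}
The planar instances become easy if cubic equations can be solved. We now construct instances that resist roots of much higher degree. We start with a system of $2m+1$ second-order cone constraints that has a unique solution, and then perturb it into an instance of the ESP.

Fix integers $m,k\ge1$, let $M:=(2k+1)^m$, and define
\[
\phi(x):=\sum_{a=1}^k\frac1{(x+a)^2},\quad f(x):=x+\phi(1)-\phi(x),\quad R(x):=f^{\circ m}(x)-\eta x,
\]
where $f^{\circ m}$ is the $m$th iterate of $f$. We choose $\eta$ by the classical argument for functions with simple, distinct critical values (cf.\ \cite[Section~4.4]{Serre}).

\begin{lemma}\label{lem:morse}
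There is $\eta\in(7/8,1)$ for which $R$ has degree $M$ and its monodromy group is the full symmetric group.
\end{lemma}
\begin{proof}
The function $f$ has degree $2k+1$ and $f(x)\sim x$ at infinity. So $g:=f^{\circ m}$ has degree $M$ and $g(x)\sim x$. For $\eta\ne1$, the functions $R$ and $g$ have the same poles with the same orders, including $\infty$. Hence $R$ has degree $M$.

The critical points of $R$ with finite critical value are the solutions of $g'(x)=\eta$. On some subinterval of $(7/8,1)$ these solutions $x_\nu(\eta)$ are simple and analytic in $\eta$. The critical values $g(x_\nu)-\eta x_\nu$ have the pairwise distinct derivatives $-x_\nu$ with respect to $\eta$. So for some $\eta$ in the subinterval the critical values are pairwise distinct. The loops around them act as transpositions and generate the monodromy group. A transitive group generated by transpositions is the full symmetric group.
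\end{proof}

Fix this $\eta$. Since $f(1)=1$ and $f'(1)>1$, we have $R(1)=1-\eta$ and $R'(1)>0$. Let $\xi(\tau)$ be the solution of $R(x)=\tau$ near $1$. We let $\tau$ range over a compact interval $J\subset(0,1/8)$ about $1-\eta$, so small that $\xi$ is analytic on $J$ and $\xi,f(\xi),\ldots,f^{\circ m}(\xi)$ are positive there.

Let $d:=m(k+2)$, and let $\bx\in\R^d$ collect the variables $\bu_i\in\R^k$ and $\lambda_i,r_i\in\R$ for $i=1,\ldots,m$. With $\Lambda:=\operatorname{diag}(1,\ldots,k)$ and $\be$ the all-ones vector, introduce the affine expressions
\[
\lambda_{m+1}:=\eta\lambda_1+\tau,\qquad s_i:=\phi(1)+\lambda_i-\lambda_{i+1},\qquad\bp_i:=\be-\Lambda\bu_i.
\]
The following system has the form of primal feasibility, dual feasibility and a vanishing duality gap:
\begin{align}
&\|\bu_i\|^2\le s_i,&&i=1,\ldots,m,\label{eq:primal}\\
&\|\bp_i\|^2\le\lambda_ir_i,\quad\lambda_i,r_i\ge0,&&i=1,\ldots,m,\label{eq:dual}\\
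&\textstyle\sum_{i=1}^m\big(r_i+\lambda_is_i-2\bp_i^T\bu_i\big)\le0.\label{eq:gap}
\end{align}
Inequality \eqref{eq:gap} can be written $q(\bx)\le\ell(\bx)$, where
\begin{align*}
q(\bx)&:=2\sum_{i=1}^m\bu_i^T\Lambda\bu_i+\frac12\sum_{i=1}^{m-1}(\lambda_i-\lambda_{i+1})^2+\frac{\lambda_1^2+\lambda_m^2}2-\eta\lambda_1\lambda_m,\\
\ell(\bx)&:=\sum_{i=1}^m\big(2\be^T\bu_i-r_i-\phi(1)\lambda_i\big)+\tau\lambda_m.
\end{align*}
The form $q$ is positive definite in the variables $\bu_i,\lambda_i$.

We homogenize by setting $\bv:=(v_0,\bx)$ and multiplying the constant terms of $s_i$ and $\bp_i$ by $v_0$. We keep \eqref{eq:dual}, replace \eqref{eq:primal} by $\|\bu_i\|^2\le v_0s_i$ with $v_0,s_i\ge0$, and replace \eqref{eq:gap} by $q\le v_0\ell$ with $v_0,\ell\ge0$. A constraint $\|\bz\|^2\le\alpha\beta$ with $\alpha,\beta\ge0$ is equivalent to $\|(2\bz,\alpha-\beta)\|\le\alpha+\beta$. The system thus becomes
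\begin{equation}\label{eq:cones}
\|G_\nu\bv\|\le\bg_\nu^T\bv,\qquad\nu=1,\ldots,2m+1,
\end{equation}
with $G_\nu$ and $\bg_\nu$ affine in $\tau$.

\begin{lemma}\label{lem:ray}
For $\tau\in J$, the solutions of \eqref{eq:cones} form a single ray. It is spanned by a vector $\bv^*(\tau)$ with $v_0=1$ and $\lambda_1=\xi(\tau)$ that is a continuous semialgebraic function of $\tau$. Furthermore, there is a fixed vector $\bar\bv$ with $\bar v_0=1$ such that, for all $\tau\in J$, the $m+1$ constraints coming from \eqref{eq:primal} and \eqref{eq:gap} are strict at $\bar\bv$, and the $m$ constraints coming from \eqref{eq:dual} are strict at $-\bar\bv$.
\end{lemma}
\begin{proof}
Take $\lambda_1=\xi(\tau)$ and $\lambda_{i+1}=f(\lambda_i)$. This agrees with the definition of $\lambda_{m+1}$ because $R(\lambda_1)=\tau$, and it gives $s_i=\phi(\lambda_i)$. Take $\bu_i=(\Lambda+\lambda_iI)^{-1}\be$ and $r_i=\lambda_is_i$. Then $\|\bu_i\|^2=s_i$ and $\bp_i=\lambda_i\bu_i$, so \eqref{eq:primal}--\eqref{eq:gap} hold. This defines $\bv^*(\tau)$.

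On the convex set given by \eqref{eq:primal} and \eqref{eq:dual}, every summand in \eqref{eq:gap} is nonnegative, since
\[
2\bp_i^T\bu_i\le2\sqrt{\lambda_ir_is_i}\le r_i+\lambda_is_i.
\]
So every summand vanishes at a solution. If two solutions differed in some $\bu_i$ or $\lambda_i$, then $q-\ell$ would be negative at their midpoint, which is impossible. The vanishing summands then determine the $r_i$. This proves uniqueness for $v_0=1$. If $v_0=0$, then $q=0$, so all $\bu_i$ and $\lambda_i$ vanish. The conditions $\ell=-\sum r_i\ge0$ and $r_i\ge0$ then give $\bv=\zero$.

For $\bar\bv$, take $v_0=1$, $\bu_i=\zero$, $\lambda_i=-1$ and $r_i=-r$ for $i=1,\ldots,m$, with $r$ large. Since $\phi(1)\ge1/4$, we have $s_i\ge\phi(1)-(1-\eta)-\tau>0$, and $q<\ell$ once $r$ is large. At $-\bar\bv$ we have $\lambda_i=1$, $r_i=r$ and $\|\bp_i\|^2=k<r$.
\end{proof}

We next regard $\bar\bv$ as the hyperplane at infinity. After a small perturbation, each constraint then says that a hyperplane passes on a given side of an ellipsoid.

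\begin{lemma}\label{lem:convert}
There are constants $c,C,\alpha>0$, depending only on the construction above, with the following property. For every small $\eps>0$, a $2$-tree of depth at most $C$ computes from $\tau\in J$ an instance in $\R^d$ with $j=m+1$ and $l=m$ that satisfies \eqref{ass} and $\delta_{\mA}\ge c\eps$. Given any separator of this instance, at most $C$ further arithmetic operations yield $\xi(\tau)$ to within $C\eps^\alpha$.
\end{lemma}
\begin{proof}
Let $K:=1+\max_{\tau\in J}\|\bv^*(\tau)\|$, and consider the strict inequalities
\begin{equation}\label{eq:pert}
\sqrt{\|G_\nu\bv\|^2+\eps^2\|\bv\|^2}<\bg_\nu^T\bv+K\eps v_0,\qquad\nu=1,\ldots,2m+1.
\end{equation}
For small $\eps$, each of them holds at $\bar\bv$ or at $-\bar\bv$, as in Lemma~\ref{lem:ray}, with slack bounded below uniformly in $\tau$ and $\eps$. Let $\mathcal Q_\nu(\bv)$ be the square of the right side minus the square of the left side. This quadratic form is positive at $\bar\bv$, and it is negative definite on the hyperplane where the right side vanishes. So it has signature $(1,d)$. In the coordinates $\bv=h\bar\bv+(0,\bw)$, completing the square in $h$ gives
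\[
\mathcal Q_\nu(\bv)=\mathcal Q_\nu(\bar\bv)\big((h-\bc_\nu^T\bw)^2-\bw^TP_\nu\bw\big),\qquad P_\nu\succ0,
\]
with $\bc_\nu$ and $P_\nu$ uniformly bounded. The solution set of the $\nu$th inequality is one of the two components of $\{\mathcal Q_\nu>0\}$. It is therefore
\[
\Big\{h>\bc_\nu^T\bw+\sqrt{\bw^TP_\nu\bw}\Big\}\qquad\text{or}\qquad\Big\{h<\bc_\nu^T\bw-\sqrt{\bw^TP_\nu\bw}\Big\},
\]
according as it contains $\bar\bv$ or $-\bar\bv$. Take the ellipsoid with center $\bc_\nu$ whose matrix is the Cholesky factor of $P_\nu$. Put it in the first collection in the former case, and in the second collection in the latter. By \eqref{eq:sep}, the separators of this instance are exactly the solutions of \eqref{eq:pert}.

The vector $\bv^*(\tau)$ satisfies \eqref{eq:pert} with slack at least $\eps$, and both sides are uniformly Lipschitz in $\bv$. Hence $\bv^*(\tau)+\sigma\bar\bv$ satisfies \eqref{eq:pert} for $|\sigma|\le c_1\eps$, with a constant $c_1>0$. These separators share a normal $\bw$ of bounded length, and their offsets fill an interval of length $2c_1\eps$. So the distance between the convex hulls is $\Omega(\eps)$.

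Now let $\bv$ be any solution of \eqref{eq:pert}, scaled so that $\|\bv\|=1$. Then
\[
\Phi(\tau,\bv):=\max\Big\{0,\max_\nu\big(\|G_\nu\bv\|-\bg_\nu^T\bv\big)\Big\}\le K\eps.
\]
Let $\Psi(\tau,\bv)$ be the distance from $\bv$ to $\bv^*(\tau)/\|\bv^*(\tau)\|$. Both functions are continuous and semialgebraic on the product of $J$ and the unit sphere, which is compact, and $\Psi$ vanishes wherever $\Phi$ does by Lemma~\ref{lem:ray}. Under these hypotheses, the \L ojasiewicz inequality \cite[Corollary~2.6.7]{BCR} gives $\Psi\le C_1\Phi^\alpha$ for some $C_1,\alpha>0$. Since $\|\bv^*(\tau)\|\le K$, it follows that $v_0>0$ and $\lambda_1/v_0=\xi(\tau)+\mO(\eps^\alpha)$ for small $\eps$. This quotient does not depend on the scaling of $\bv$.

Finally, to obtain \eqref{ass}, translate the instance by a fixed vector so long that the norm of every center exceeds that of every matrix. Then divide all data by the largest norm of a center, which is bounded. The gap remains $\Omega(\eps)$, and separators transform back rationally. The whole construction uses a bounded number of arithmetic operations, comparisons and square roots.
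\end{proof}

\begin{theorem}\label{thm:many}
Fix integers $m,k\ge1$ and
\[
j\ge m+1,\qquad l\ge m,\qquad d\ge m(k+2),\qquad1\le\rho<(2k+1)^m.
\]
Then $T_\rho(j,l,d,\delta)=\Theta(\log\log\delta^{-1})$ as $\delta\to0$.
\end{theorem}
\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound we may assume that $j,l,d$ take their least values and, since $M\ge3$, that $\rho\ge2$. Apply Lemma~\ref{lem:convert} with $\eps=\delta/c$. It gives a $\rho$-tree of depth $T_\rho(j,l,d,\delta)+\mO(1)$ that approximates $\xi$ on $J$ to within $\mO(\delta^\alpha)$. The result follows from Lemma~\ref{lem:morse} and Theorem~\ref{thm:invert}.
\end{proof}

\paragraph{Eigenvalue computations.}
For three ellipsoids in $\R^d$ with $d\ge3$, the choice $m=1$, $k=d-2$ covers every $\rho<2d-3$. When $d\ge6$, this includes $\rho=d+2$. So the lower bound applies even to algorithms that, like the one in \cite{HV}, may use exact eigenvalues of symmetric matrices of order $d+2$.

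\section{Data-independent time via the infimal displacement vector}\label{sec:idv}
We finish by showing that a restriction on $\rho$ of this kind is necessary. Write $\bv=(s,t,\bw)\in\R^{d+2}$ and $\bb=(1,1,\zero)$. By \cite[Theorem~1 and its proof]{HV}, the dual component $\bv_D=(s^*,t^*,\bw^*)$ of the IDV is the projection of $\bb$ onto the cone defined by
\begin{equation}\label{eq:K}
\|A_i^T\bw\|\le-s-\bc_i^T\bw\quad(i\le j),\qquad\|B_i^T\bw\|\le-t+\bd_i^T\bw\quad(i\le l).
\end{equation}
If $\delta_{\mA}>0$, then $(\bw^*,(t^*-s^*)/2)$ is a separator \cite[Lemma~1]{HV}. The degree in the next theorem is the one found by Nie and Ranestad \cite{NR} for generic quadratically constrained problems. Here it must be shown to suffice for every separable instance.

\begin{theorem}\label{thm:idv}
For all $n\ge2$ and $d\ge1$,
\[
\rho^*(n,d)\le\max_{0\le i\le n}2^i\binom{d+2}{i}.
\]
\end{theorem}
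\begin{proof}
Write the constraints \eqref{eq:K} as $\|G_i\bv\|\le\bg_i^T\bv$ for $i=1,\ldots,n$, and let $Q_i:=G_i^TG_i-\bg_i\bg_i^T$. They are all strict at $-\bb$. Since $\bw^*\ne\zero$, we have $G_i\bv_D\ne\zero$, and the gradient of an active constraint at $\bv_D$ is $Q_i\bv_D/\|G_i\bv_D\|$. By the optimality conditions and Carath\'eodory's theorem, there are a set $I$ of active indices and multipliers $\lambda_i>0$ such that the vectors $Q_i\bv_D$, $i\in I$, are linearly independent and $\bv=\bv_D$ satisfies
\begin{equation}\label{eq:kkt}
\bv+\sum_{i\in I}\lambda_iQ_i\bv=\bb,\qquad\bv^TQ_i\bv=0\quad(i\in I).
\end{equation}
This solution is nonsingular. To see this, let $(\bz,\bm\sigma)$ lie in the kernel of the Jacobian, so that
\[
\bz+\sum_{i\in I}\lambda_iQ_i\bz+\sum_{i\in I}\sigma_iQ_i\bv_D=\zero,\qquad\bz^TQ_i\bv_D=0\quad(i\in I).
\]
The second condition says that $(\bg_i^T\bz)\|G_i\bv_D\|=(G_i\bz)^TG_i\bv_D$. Hence $|\bg_i^T\bz|\le\|G_i\bz\|$, that is, $\bz^TQ_i\bz\ge0$. Multiplying the first condition by $\bz^T$ gives $\bz=\zero$, and then $\bm\sigma=\zero$ by independence.

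In the variables $(\bv,\bm\lambda)$, system \eqref{eq:kkt} has $d+2$ equations of bidegree at most $(1,1)$ and $|I|$ equations of bidegree at most $(2,0)$. By the multihomogeneous B\'ezout theorem \cite{MS}, the number of its nonsingular complex solutions is at most the coefficient of $a^{d+2}b^{|I|}$ in $(a+b)^{d+2}(2a)^{|I|}$. This coefficient is $2^{|I|}\binom{d+2}{|I|}$.

Fix $I$ and a coordinate of $\bv$, and let $Y\subset\CC$ be the finite set of values of this coordinate at the nonsingular solutions. We claim that $\prod_{y\in Y}(x-y)$ is computed from the data by a single $1$-tree. By quantifier elimination over $\CC$, the condition $x\in Y$ is a fixed Boolean combination of polynomial equations in $x$ and the data, with rational coefficients. Substitute the data, and let $\Pi(x)$ be the monic squarefree part of the product of those polynomials that do not vanish identically. Away from the zeros of $\Pi$ the Boolean combination has a constant truth value, which is false because $Y$ is finite. Represent subsets of the zeros of $\Pi$ by monic divisors of $\Pi$. An equation then corresponds to a greatest common divisor with $\Pi$, a conjunction to a greatest common divisor, and a negation to the complementary divisor. Euclid's algorithm proves the claim.

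Now extract all real roots of these polynomials, for every $I$ and every coordinate. This gives a list of candidate vectors $(s,t,\bw)$ that contains $\bv_D$ and whose length is bounded in terms of $n$ and $d$. Testing \eqref{eq:sep} with $h=(t-s)/2$ on each candidate produces a separator.
\end{proof}

\begin{corollary}\label{cor:degree}
If $n=2$ or $d=1$, then $\rho^*(n,d)=1$. If $n\ge3$, then $\rho^*(n,2)=3$, and for all $d\ge2$, with $\mu:=\min\{n,d\}$,
\[
\left(\frac{2d}\mu\right)^{\mu/10}\le\rho^*(n,d)\le\left(\frac{2d}\mu\right)^{4\mu}.
\]
\end{corollary}
\begin{proof}
The case $n=2$ is Theorem~\ref{thm:two}. For $d=1$ the ellipsoids are intervals, and it suffices to compare their endpoints.

Let $n\ge3$ and $d=2$. Theorem~\ref{thm:three} gives $\rho^*\ge3$. For the reverse inequality, let $\gamma(\bw)$ be the minimum of $G-\sqrt p-\sqrt q$ over all pairs $(C_i,D_{i'})$, in the notation of \eqref{eq:Gpq}. This function is concave, positively homogeneous and somewhere positive, and $\gamma(\bw)+\gamma(-\bw)<0$ for $\bw\ne\zero$. So $\{\gamma\ge0\}$ is a pointed planar cone with nonempty interior. If $\bw'$ and $\bw''$ span its two boundary rays, then $\gamma(\bw')=\gamma(\bw'')=0<\gamma(\bw'+\bw'')$. Each of $\bw',\bw''$ is a zero of the binary quartic form $(G^2-p-q)^2-4pq$ of some pair. This form is nonzero, being positive wherever $\gamma>0$. Ferrari's method finds its real zeros using one real root of a cubic and some square roots. A $3$-tree can therefore list these zeros with both signs, find two whose sum has $\gamma>0$, and choose $h$ from \eqref{eq:sep}. Thus $\rho^*(n,2)=3$, which satisfies the displayed bounds.

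Now let $n,d\ge3$, and take
\[
m:=\min\big\{\lfloor(n-1)/2\rfloor,\lfloor d/3\rfloor\big\},\qquad k:=\lfloor d/m\rfloor-2\ge1.
\]
Then $\mu/5\le m\le\mu$ and $(2k+1)^2\ge2(k+3)\ge2d/\mu$. Theorem~\ref{thm:many} gives
\[
\rho^*(n,d)\ge(2k+1)^m\ge(2d/\mu)^{\mu/10}.
\]
If $n\le d$, the bound of Theorem~\ref{thm:idv} is at most $(2e(d+2)/n)^n\le(2d/n)^{4n}$. If $n>d$, it is at most $3^{d+2}\le2^{4d}$.
\end{proof}

\section*{AI Declaration}
This manuscript, including its proofs, was produced by an AI system (Claude).

\end{document}
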